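# Additive average Schwarz with reusable coarse spaces: one enrichment for all material values on a fixed geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the enrichment of the additive average Schwarz coarse space must be recomputed when the material values change and the geometry does not. The setting is scalar diffusion with linear elements in 2D, with $Q$ materials of arbitrary values at least one in a background of value one. Assume that, for each choice of values, some $M$ functions per subdomain give a local stability constant $K$. We show that for any $\theta\ge2$ it is enough to know these functions for at most $(C+C\log(H/h)/\log\theta)^Q$ prescribed choices. They yield one coarse space with condition number $O(\theta K)$ for all values. If a bound $O((H/h)^4)$ is accepted, then $\binom{Q}{\lfloor Q/2\rfloor}M$ functions per subdomain suffice, and no eigenvalue problem is needed. Examples show that this binomial factor is optimal up to a factor of two, and that for $K=1$ the exponent $Q$ of the logarithm cannot be lowered below $Q-2$.

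## 1 Introduction

Additive Schwarz preconditioners can be made insensitive to the jumps of a coefficient by adding functions adapted to that coefficient to the coarse space. In the additive average method this is particularly simple, because each added function lives inside one subdomain. Marcinkowski and Rahman [11] use eigenfunctions of two local eigenvalue problems, called SUBD and LAYER. Their experiments keep a pattern of channels and inclusions fixed and vary the values of these two materials. This suggests a question: must the eigenvalue problems be solved again whenever the values change?

For one material in a background, the SUBD eigenfunctions do not depend on its value. At high contrast, however, their number is comparable to the number of interior nodes in the material. The LAYER problem can select far fewer functions, but these depend on the values in general. Our aim is to determine how much larger a reusable enrichment has to be than one tailored to given values.

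We treat scalar diffusion in 2D with $Q$ materials, each of which may be any union of elements. Suppose that for each choice of values, $M$ functions per subdomain, besides a constant, give a local stability constant $K$ in the sense of Section 4. We prove the following.

- For any $\theta\ge2$, the functions need only be computed for at most $(C+C\log(H/h)/\log\theta)^Q$ sample values. For arbitrary values, at most $Q+1$ of the stored spaces then give a condition number $O(\theta K)$. The samples depend neither on the contrast nor on the geometry.
- A single explicit enrichment with $S_QM$ functions, where $S_Q=\binom{Q}{\lfloor Q/2\rfloor}$, gives a condition number $O((H/h)^4)$ for all values.
- Exponential growth in $Q$ is unavoidable. For $Q,M\ge2$ and fine enough meshes, there are geometries with $K=O(H/h)$ on which every enrichment that is robust for all values needs at least $\frac12S_Q(M-1)$ functions in one subdomain.

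The additive average method goes back to Bjørstad, Dryja and Vainikko [2]. Coefficients varying inside subdomains were treated in [5]. Spectral enrichment, developed for overlapping methods in [8, 12], was brought to the average method in [11]. Yu, Dryja and Sarkis [14] then gave a local eigenvalue problem with minimal energy for a given rank. As in [8], they related the number of selected functions to the number of highly conducting islands. These results concern one coefficient at a time.

For parametric problems, local spaces are commonly computed at sample values and combined afterwards, cf. [6, 7]. An offline–online Schwarz method for random defects is given in [9]. We know of no earlier bound on the number of samples for a Schwarz coarse space that is uniform in both contrast and geometry, and of no corresponding lower bound. The closest work is that of Cohen, Dahmen, Dolbeault and Somacal [4]. They approximate the solutions for a fixed right-hand side uniformly in the contrast, with rates under geometric assumptions on the materials. We borrow from them the logarithmic grid of values and the use of functions that are constant on the stiff materials. We need only stability, but for all boundary data and arbitrary geometries. The role of such kernels in parameter robust subspace correction is also known, cf. [10] for one parameter and [1] for several.

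We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on the shape regularity and quasi-uniformity of the mesh, and $x\asymp y$ if $x\lesssim y\lesssim x$. In particular, $C$ is independent of $Q$, the geometry and the values.

Sections 2 and 3 describe the discrete problems and the Schwarz method. Section 4 defines the coarse spaces, and Section 5 proves the condition number bounds. Section 6 contains the examples that give the lower bounds.

## 2 Discrete problems

Let $\Omega$ be a polygon with a shape regular, quasi-uniform triangulation $T_h$. Let $V^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$.

Each triangle $\tau$ carries a material label $q(\tau)\in\{0,\dots,Q\}$, where $0$ is the background. We call this labelling the *geometry*. A *value vector* is a vector $\mu=(\mu_0,\dots,\mu_Q)$ with $\mu_0=1$ and all $\mu_q\ge1$. For each value vector we seek $u_h^*\in V^h$ such that
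$$
a^\mu(u_h^*,v):=\sum_{\tau\in T_h}\mu_{q(\tau)}\int_\tau\nabla u_h^*\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V^h .
$$
The background may be empty, so after scaling this covers $Q$ materials with arbitrary positive values. We abbreviate $a^\mu(v)=a^\mu(v,v)$.

Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$ into connected subdomains of diameter at most $H$. Each is a union of triangles and has at least one interior node. Let $n$ be the largest number of triangles in a subdomain, and put
$$
\gamma=3n^2\lesssim (H/h)^4 .
$$
We denote by $U_k$ the space of all continuous piecewise linear functions on $\overline\Omega_k$, with no boundary condition, and by $a_k^\mu$ the part of $a^\mu$ coming from $\Omega_k$.

In local arguments $k$ is fixed, and triangles, boundary nodes and interior nodes are those of $\Omega_k$. For $v\in U_k$ define
$$
d_q(v)=\sum_{\tau:\,q(\tau)=q}\ \sum_{xy\text{ edge of }\tau}(v(x)-v(y))^2,\qquad d=\sum_{q=0}^Qd_q,\qquad d^\mu=\sum_{q=0}^Q\mu_qd_q .
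$$
We use the last notation for any positive vector $\mu$. Shape regularity gives $a_k^\mu(v)\asymp d^\mu(v)$.

Write $\operatorname{osc}v=\max v-\min v$, and $\operatorname{osc}_\tau v$ for the same quantity on $\tau$. Counting edges, and using the Cauchy–Schwarz inequality, we get for any set $J$ of materials
$$
d(v)\le3n(\operatorname{osc}v)^2,\qquad\Big(\sum_{q(\tau)\in J}\operatorname{osc}_\tau v\Big)^2\le n\sum_{q\in J}d_q(v).\tag{1}
$$

## 3 Additive Schwarz method

For $k=1,\dots,N$, let $V_k\subset V^h$ consist of the functions vanishing outside $\Omega_k$. Let $V_0$ be a coarse space as in the next section. With $P_k$ the $a^\mu$-orthogonal projection onto $V_k$, the Schwarz operator is
$$
P=P_0+\sum_{k=1}^NP_k .
$$
We denote its condition number by $\kappa(\mu)$. Only the spaces will be reused. The local and coarse problems are always solved with the current values.

The local spaces are mutually orthogonal, so $P$ is a sum of two orthogonal projections. Together with the standard identity for additive Schwarz operators [13, Chapter 2], this gives
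$$
1\le\lambda_{\max}(P)\le2,\qquad a^\mu(P^{-1}u,u)=\min\Big\{\sum_{k=0}^Na^\mu(u_k):\ u=\sum_{k=0}^Nu_k,\ u_k\in V_k\Big\}.\tag{2}
$$

## 4 Coarse spaces and interpolation operators

The average operator $I_0$ keeps the nodal values on every $\partial\Omega_k$. At the interior nodes of $\Omega_k$ it takes the mean $\overline u_k$ of the nodal values on $\partial\Omega_k$.

For $v\in U_k$, let $v^\circ\in V_k$ have the same interior nodal values as $v$, and let $\chi_k=1^\circ$. An *enrichment* is a subspace $W_k\subset V_k$ containing $\chi_k$. Its *size* is $\dim W_k-1$, so sizes are subadditive under sums of enrichments. Put $X(W_k)=\{v\in U_k:v^\circ\in W_k\}$. The enriched coarse space is
$$
V_0=I_0V^h+\sum_{k=1}^NW_k=\{v\in V^h:\ v|_{\Omega_k}\in X(W_k)\text{ for all }k\}.\tag{3}
$$

We call $W_k$ *$K$-stable at $\mu$* if for every $u\in U_k$ there is a $v\in X(W_k)$ with
$$
v=u\ \text{ on }\partial\Omega_k,\qquad a_k^\mu(v)\le Ka_k^\mu(u).
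$$
We compare our spaces with tailored enrichments, described by the following assumption.

**Assumption A$(M,K)$.** For every value vector $\mu$ and every $k$ there is an enrichment $W_k(\mu)$ of size at most $M$ that is $K$-stable at $\mu$.

**Remark 1.** The known methods give stability in this sense once $\chi_k$ is added. In each case $M$ is the largest number of functions selected, over all $\mu$ and $k$.

- On shape regular subdomains, the proof of [11, Lemma 3] gives $K=O(\lambda H/h)$ for the threshold $\lambda$. For LAYER we quote this only when the boundary layer contains a background triangle, since the proof bounds the minimum of the coefficient over the layer by its minimum over the subdomain.
- The eigenvalue problem of [14], posed on all nodes of $\partial\Omega_k$ with threshold $\eta$, gives $K=1/\eta$.
- The interior parts of all discrete harmonic functions give $K=1$, with $M$ at most the number of boundary nodes.

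For $J\subset\{1,\dots,Q\}$, a *$J$-cluster* is a connected component of the union of the closed triangles of $\Omega_k$ whose material is in $J$. A cluster is *anchored* if it contains both a boundary node and an interior node. Let
$$
Z_J=\{v\in U_k:\ d_q(v)=0\text{ for all }q\in J\}
$$
be the space of functions that are constant on each $J$-cluster.

Given a value vector $\mu$ and a base $\rho\ge2$, we say that material $q$ lies in *band* $t\in\{0,1,2,\dots\}$ if $\rho^t\le\mu_q<\rho^{t+1}$. At most $Q+1$ bands are occupied, and sums over $t$ run over these. We set
$$
J_t=\{q:\mu_q\ge\rho^{t+1}\},\qquad\mu^t_q=\max(\mu_q,\rho^{t-1})\quad(q=0,\dots,Q).
$$

### The SAMPLE space

Fix $\theta\ge2$ and let $L=\lceil2\log\gamma/\log\theta\rceil$. The *samples* are the $(L+2)^Q$ value vectors $\nu$ with
$$
\nu_q\in\{1,\theta,\dots,\theta^L,\gamma\theta^L\},\qquad q=1,\dots,Q .
$$
For a sample, let $J(\nu)=\{q:\nu_q=\gamma\theta^L\}$.

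Choose a root node in every $J$-cluster, taking a boundary node whenever the cluster has one. The operator $F_J:U_k\to Z_J$ replaces the nodal values on each $J$-cluster by the value at its root, and keeps all other nodal values. Define
$$
\widehat W_k(\nu)=\{(F_{J(\nu)}v)^\circ:\ v\in X(W_k(\nu))\},\qquad W_k^{\rm SAMPLE}=\sum_{\text{samples }\nu}\widehat W_k(\nu).
$$

Only a few summands are needed for a given $\mu$. Take $\rho=\gamma$, and assign a sample $\nu^t$ to each occupied band as follows. For $q\in J_t$, put $\nu_q^t=\gamma\theta^L$. For $q\notin J_t$ we have $1\le\mu_q^t/\mu_0^t<\gamma^2\le\theta^L$, and we obtain $\nu_q^t$ by rounding this ratio up to a power of $\theta$. Then $J(\nu^t)=J_t$ and
$$
\mu_q^t\le\mu_0^t\,\nu_q^t\le\theta\mu_q^t\qquad(q\notin J_t).\tag{4}
$$
We set
$$
W_k^{\rm SAMPLE}[\mu]=\sum_t\widehat W_k(\nu^t)\subset W_k^{\rm SAMPLE}.
$$

### The CHAIN space

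Let $\mathcal C$ be a chain $J_1\subset\dots\subset J_r$ of subsets of $\{1,\dots,Q\}$. Any two clusters belonging to sets of the chain are nested or disjoint. The minimal anchored ones are the *leaves* of $\mathcal C$. They are pairwise disjoint.

Order the leaves, and mark one boundary node in each. For an interior node $x$, take the smallest anchored cluster of the chain containing $x$, and let $\pi(x)$ be the marked node of the first leaf inside it. If there is no such cluster, let $\pi(x)$ be the marked node of the first leaf overall, or a fixed boundary node if there are no leaves. Define $I_{\mathcal C}:U_k\to U_k$ by
$$
I_{\mathcal C}u(x)=\begin{cases}u(x),&x\text{ a boundary node},\\ u(\pi(x)),&x\text{ an interior node}.\end{cases}
$$
Let $W_k^{\mathcal C}\subset V_k$ be spanned by the nodal indicator functions of the fibres of $\pi$. Then $I_{\mathcal C}u\in X(W_k^{\mathcal C})$.

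The subsets of $\{1,\dots,Q\}$ can be partitioned into $S_Q=\binom Q{\lfloor Q/2\rfloor}$ chains [3]. We fix such a partition and put
$$
W_k^{\rm CHAIN}=\sum_{\mathcal C}W_k^{\mathcal C}.
$$
This space is computed from the geometry alone.

## 5 Condition number bounds

We state the two main results first and prove the supporting lemmas afterwards.

**Theorem 1.** *Let A$(M,K)$ hold, and let $\theta\ge2$. The enrichments $W_k^{\rm SAMPLE}$ do not depend on $\mu$, have size at most $(L+2)^Q(2M+1)$, and give*
$$
\kappa(\mu)\lesssim\theta K\qquad\text{for every value vector }\mu .
$$
*Here $L+2\lesssim1+\log(H/h)/\log\theta$. At a given $\mu$ the same bound holds with the subspaces $W_k^{\rm SAMPLE}[\mu]$, whose size is at most $(Q+1)(2M+1)$.*

**Theorem 2.** *For every geometry, the enrichments $W_k^{\rm CHAIN}$ give*
$$
\kappa(\mu)\lesssim(H/h)^4\qquad\text{for every value vector }\mu .
$$
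*If A$(M,K)$ holds for some finite $K$, their size is at most $S_QM$.*

**Proof of Theorems 1 and 2.** The condition number bounds follow from the local stability in Lemma 4 and the stable splitting in Lemma 5.

The function $(F_Jv)^\circ$ depends linearly on $v^\circ$ and on the values of $v$ at the roots of the anchored $J$-clusters. By Lemma 1 there are at most $M+1$ such clusters, so $\widehat W_k(\nu)$ has size at most $2M+1$. By the same lemma, $\pi$ takes at most $M+1$ values, so $W_k^{\mathcal C}$ has size at most $M$. Adding these sizes gives the stated bounds. $\Box$

With $\theta=2$, Theorem 1 loses only a constant factor in the stability constant, so a bound of order $H/h$ is retained. With $\theta=(H/h)^\varepsilon\ge2$ and $\varepsilon\le1$, the number of samples is at most $(C/\varepsilon)^Q$, independently of the mesh. All constructions are local, so $Q$ may be replaced in each subdomain by the number of materials present there.

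### A count of clusters

The first lemma is a version, for nested sets of materials, of the familiar count of islands [8, 14].

**Lemma 1.** *If A$(M,K)$ holds for some finite $K$, then every chain has at most $M+1$ leaves. In particular, there are at most $M+1$ anchored $J$-clusters for every $J$.*

**Proof.** Suppose that the chain $J_1\subset\dots\subset J_r$ has $\beta>M+1$ leaves. For $s>1$ put $\mu_q=s^{e(q)}$, where $e(q)$ is the number of sets of the chain containing $q$.

For a leaf $C$, fix $i$ such that $C$ is a $J_i$-cluster, and put $\omega_C=s^{r-i+1}$. The materials in $J_i$ have values at least $\omega_C$, and all others have values at most $\omega_C/s$. The nodal indicator function $u_C$ of $C$ lies in $Z_{J_i}$, and therefore
$$
d^\mu(u_C)\le3n\,\omega_C/s .
$$
Since $C$ is connected and anchored, it contains a triangle with both a boundary vertex and an interior vertex. Call the latter $x_C$.

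As $\dim W_k(\mu)<\beta$, there is a vector $\xi\ne0$ with
$$
\sum_C\omega_C\,\xi_C\,w(x_C)=0\qquad\forall w\in W_k(\mu).
$$
Let $u=\sum_C\xi_Cu_C$. The leaves are disjoint, so every $v\in X(W_k(\mu))$ with the boundary values of $u$ satisfies
$$
d^\mu(v)\ge\sum_C\omega_C(\xi_C-v(x_C))^2\ge\sum_C\omega_C\xi_C^2 .
$$
On the other hand,
$$
d^\mu(u)\le\beta\sum_C\xi_C^2\,d^\mu(u_C)\le\frac{3n\beta}{s}\sum_C\omega_C\xi_C^2 .
$$
Thus $K\gtrsim s/(n\beta)$, which is false for large $s$. The last assertion is the case of a chain with one set. $\Box$

### A decomposition by bands

The next lemma removes the contrast from the problem. It slices the range of a function according to the highest band on which each value is attained.

**Lemma 2.** *Let $\mu$ be a value vector and $\rho\ge2$.*

*(a) Every $u\in U_k$ can be written as $u=c+\sum_tu_t$, with a constant $c$ and $u_t\in Z_{J_t}$, such that*
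$$
\sum_td^\mu(u_t)\le d^\mu(u),\qquad(\operatorname{osc}u_t)^2\le n\rho^{-t}d^\mu(u_t).\tag{5}
$$

*(b) If $v_t\in Z_{J_t}$ for each $t$, then*
$$
d^\mu\Big(\sum_tv_t\Big)\le4\sum_td^{\mu^t}(v_t).\tag{6}
$$

**Proof.** (a) Let $E_t$ be the union of the intervals $u(\tau)$ over the closed triangles in band $t$, minus the union of those over the triangles in higher bands. The sets $E_t$ partition the interval $u(\overline\Omega_k)$. Define $u_t\in U_k$ by the nodal values
$$
u_t(x)=\big|E_t\cap(-\infty,u(x)]\big|,
$$
where $|\cdot|$ denotes length. Then $\sum_tu_t=u-\min u$.

On an edge $xy$ with $u(x)\le u(y)$ we have
$$
u_t(y)-u_t(x)=\big|E_t\cap[u(x),u(y)]\big| .
$$
This vanishes if the edge belongs to a triangle with material in $J_t$, so $u_t\in Z_{J_t}$. These differences are nonnegative and sum to $u(y)-u(x)$, which gives the first inequality in (5).

We also have $|E_t\cap u(\tau)|=\operatorname{osc}_\tau u_t$ for every triangle. Hence
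$$
\operatorname{osc}u_t\le|E_t|\le\sum_{\tau\text{ in band }t}\operatorname{osc}_\tau u_t .
$$
The values in band $t$ are at least $\rho^t$, so (1) gives the second inequality.

(b) Let $q$ lie in band $s$. Then $d_q(v_t)=0$ for $t<s$, and the Cauchy–Schwarz inequality gives
$$
\mu_q\,d_q\Big(\sum_tv_t\Big)\le\Big(\sum_{t\ge s}\frac{\mu_q}{\mu_q^t}\Big)\sum_t\mu_q^t\,d_q(v_t).
$$
Since $\mu_q/\mu_q^t\le\min(1,\rho^{s+2-t})$, the first factor is at most $4$. Now sum over $q$. $\Box$

### Estimates of the interpolation operators

**Lemma 3.** *(a) Let A$(M,K)$ hold, let $\nu$ be a sample, and let $u\in Z_{J(\nu)}$. Then some $v\in X(\widehat W_k(\nu))\cap Z_{J(\nu)}$ has the boundary values of $u$ and satisfies $d^\nu(v)\lesssim Kd^\nu(u)$.*

*(b) If $J$ belongs to the chain $\mathcal C$ and $u\in Z_J$, then $I_{\mathcal C}u\in Z_J$ and $\operatorname{osc}I_{\mathcal C}u\le\operatorname{osc}u$.*

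**Proof.** (a) Write $J=J(\nu)$. By stability, some $w\in X(W_k(\nu))$ has the boundary values of $u$ and satisfies $d^\nu(w)\lesssim Kd^\nu(u)$. Put $v=F_Jw$. On each $J$-cluster the boundary values of $w$ coincide, and the root is a boundary node if there is one. Hence $v$ has the boundary values of $u$.

The oscillation of $w$ on a cluster is at most the sum of its oscillations on the triangles of that cluster. Comparing two nodes, whether or not they lie in the same cluster, we get
$$
\operatorname{osc}(w-v)\le\sum_{q(\tau)\in J}\operatorname{osc}_\tau w .
$$
By (1), $d(w-v)\le\gamma\sum_{q\in J}d_q(w)$. Since $v\in Z_J$ and $\nu_q\le\theta^L$ for $q\notin J$,
$$
d^\nu(v)\le2\sum_{q\notin J}\nu_qd_q(w)+2\theta^L\gamma\sum_{q\in J}d_q(w)=2d^\nu(w).
$$

(b) Every nodal value of $I_{\mathcal C}u$ is a nodal value of $u$, which gives the bound on the oscillation. Now let $C$ be a $J$-cluster.

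- If $C$ has no interior node, then $I_{\mathcal C}u=u$ on $C$.
- If $C$ is anchored, then $\pi$ maps its interior nodes into $C$, so again $I_{\mathcal C}u=u$ on $C$.
- If $C$ has no boundary node, then every anchored cluster of the chain that meets $C$ contains it. Hence $\pi$ is constant on $C$.

In each case $I_{\mathcal C}u$ is constant on $C$. $\Box$

**Lemma 4.** *At every value vector $\mu$, the space $W_k^{\rm CHAIN}$ is $K'$-stable with $K'\lesssim\gamma$. Under A$(M,K)$, the space $W_k^{\rm SAMPLE}[\mu]$, and hence also $W_k^{\rm SAMPLE}$, is $K'$-stable at $\mu$ with $K'\lesssim\theta K$.*

**Proof.** Decompose $u=c+\sum_tu_t$ as in Lemma 2. It suffices to find $v_t\in Z_{J_t}$ that have the boundary values of $u_t$, have interior parts in the enrichment, and satisfy
$$
d^{\mu^t}(v_t)\le B\,d^\mu(u_t).
$$
Indeed, $v=c+\sum_tv_t$ then has the boundary values of $u$, its interior part lies in the enrichment, and (5) and (6) give $d^\mu(v)\le4B\,d^\mu(u)$.

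For CHAIN take $\rho=2$ and $v_t=I_{\mathcal C}u_t$, where $\mathcal C$ is the chain containing $J_t$. Outside $J_t$ we have $\mu_q^t\le2^{t+1}$. Lemma 3(b), (1) and (5) give
$$
d^{\mu^t}(v_t)\le2^{t+1}\cdot3n(\operatorname{osc}u_t)^2\le2\gamma\,d^\mu(u_t).
$$

For SAMPLE take $\rho=\gamma$. By (1) and (5),
$$
d^{\mu^t}(u_t)\le d^\mu(u_t)+\gamma^{t-1}d(u_t)\le2d^\mu(u_t).
$$
Let $v_t$ be given by Lemma 3(a) for $u_t$ and the sample $\nu^t$. Both $u_t$ and $v_t$ lie in $Z_{J_t}$, so (4) yields
$$
d^{\mu^t}(v_t)\le\mu_0^t\,d^{\nu^t}(v_t)\lesssim K\mu_0^t\,d^{\nu^t}(u_t)\le\theta K\,d^{\mu^t}(u_t)\le2\theta K\,d^\mu(u_t).\qquad\Box
$$

**Lemma 5 (Stable splitting).** *If every $W_k$ is $K'$-stable at $\mu$, then every $u\in V^h$ has a splitting $u=\sum_{k=0}^Nu_k$, $u_k\in V_k$, with*
$$
\sum_{k=0}^Na^\mu(u_k)\le(3K'+2)\,a^\mu(u).
$$
*Consequently $\kappa(\mu)\le6K'+4$.*

**Proof.** The local functions given by stability agree with $u$ on the subdomain boundaries. By (3) they form a function $u_0\in V_0$, and $a^\mu(u_0)\le K'a^\mu(u)$. Let $u_k\in V_k$ equal $u-u_0$ on $\Omega_k$. Then
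$$
\sum_{k\ge1}a^\mu(u_k)=a^\mu(u-u_0)\le2(1+K')\,a^\mu(u).
$$
The bound on $\kappa(\mu)$ follows from (2). $\Box$

## 6 Examples

We now show that the growth in $Q$ is not an artifact of the constructions. Let $\Omega$ be a square divided into $3\times3$ square subdomains. Each subdomain has $m\times m$ square cells, so $m\asymp H/h$, and each cell is split into two triangles of the same material. Denote the central subdomain by $\Omega_*$ and its enrichment by $W_*$. All other subdomains consist of background. The positive constants $c_Q$ and $C_Q$ depend only on $Q$.

**Theorem 3.** *(a) Let $Q,M\ge2$ and $m\ge\max(4M+1,\,QS_{Q-1}+3)$. There is a geometry satisfying A$(M,K)$ with $K\lesssim m$ and having the following property. If enrichments independent of $\mu$ give $\sup_\mu\kappa(\mu)<\infty$, then $W_*$ has size at least*
$$
S_{Q-1}(M-1)\ \ge\ \tfrac12S_Q(M-1).
$$

*(b) Let $Q\ge3$ and $\theta\ge2$, and let $m$ be large enough depending on $Q$. There is a geometry satisfying A$(M,1)$ with $M=4m$ and having the following property. If enrichments independent of $\mu$ give $\sup_\mu\kappa(\mu)\le\theta$, then $W_*$ has size at least*
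$$
c_Q\Big(\frac{\log m}{\log\theta}\Big)^{Q-2}M .
$$

Both geometries consist of channels interrupted by gates in series. The values decide at which gate the potential drops. A tailored enrichment needs about one function per channel, while a reusable one needs about one per gate.

Fix $R\ge1$ and nonzero vectors $c^1,\dots,c^G$, each with $Q-1$ nonnegative integer entries. Number the rows and columns of $\Omega_*$ from $1$ to $m$. Starting at column $2$, choose successive blocks of columns $B_1,\dots,B_G$. The block $B_i$ has width $\sum_qc_q^i$ and is followed by one free column. Let $p$ be the column after the last free one. We require $p<m$ and $4R+4<m$.

Channel $l=0,\dots,R$ occupies the rows $4l+2$, $4l+3$ and $4l+4$. The materials are placed as follows.

- *Gate* $i=1,\dots,G$ consists of the cells of the middle row in the columns $B_i$. Of these, $c_q^i$ have material $q$, for $q=1,\dots,Q-1$.
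- *Bar* $i=0,\dots,G$ has material $Q$. It lies in the lower row for even $i$ and in the upper row for odd $i$. It runs from the first column of $B_i$ to the last column of $B_{i+1}$, except that bar $0$ starts at column $1$ and bar $G$ ends at column $p$.
- The *spine* has material $Q$ and fills column $p$ from row $2$ to row $4R+4$. It joins the last bars of all channels.

All other cells are background. Distinct bars share no node, and each cell of gate $i$ has one horizontal side on bar $i-1$ and the other on bar $i$. Apart from the background, only the first cell of each bar $0$ touches $\partial\Omega_*$. We write
$$
\sigma_i=\sum_{q=1}^{Q-1}c_q^i\mu_q
$$
for the conductance of gate $i$.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let enrichments independent of $\mu$ give $\kappa(\mu)\le\kappa_0$ for all $\mu$. Suppose that for each $i$ there are values $\mu_1,\dots,\mu_{Q-1}\ge1$ with*
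$$
(\sigma_i+m)\sum_{j\ne i}\sigma_j^{-1}\le c_0/\kappa_0 .\tag{7}
$$
*Then $W_*$ has size at least $GR$.*

**Proof.** Fix an interior node of $\Omega_*$ on each bar. Let $\delta_j(v)\in\mathbb R^{R+1}$ list, channel by channel, the value of $v$ at the node of bar $j-1$ minus its value at the node of bar $j$. Let $D_j(v)$ be the orthogonal projection of $\delta_j(v)$ onto
$$
\Xi=\Big\{\xi\in\mathbb R^{R+1}:\sum_l\xi_l=0\Big\}.
$$
The linear map $D=(D_1,\dots,D_G)$ depends only on the interior values in $\Omega_*$, and it vanishes on $\chi_*$. It therefore suffices to show that $D(W_*)=\Xi^G$.

Fix $i$, values satisfying (7), and $\xi\in\Xi$. Let $u\in V^h$ equal $\xi_l$ at the nodes of bars $0,\dots,i-1$ of channel $l$, and zero at all other nodes. Its gradient vanishes outside the background and the gates with index $i$. Hence
$$
a^\mu(u)\lesssim(\sigma_i+m)|\xi|^2,
$$
independently of $\mu_Q$. By (2), $\lambda_{\min}(P)\ge1/\kappa_0$. The coarse component $v\in V_0$ of an optimal splitting of $u$ thus satisfies $a^\mu(v)\le\kappa_0a^\mu(u)$. It agrees with $u$ on all subdomain boundaries.

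Now let $\mu_Q\to\infty$. The space $V_0$ is fixed, and these functions $v$ are bounded in $H_0^1(\Omega)$, so a subsequence converges in $V_0$. The limit, again called $v$, is constant on every bar and on the spine. It equals $\xi_l$ on bar $0$ of channel $l$. Consequently
$$
\sum_jD_j(v)=\xi,\qquad\sum_j\sigma_j|D_j(v)|^2\lesssim\kappa_0(\sigma_i+m)|\xi|^2 .
$$
For small $c_0$, the Cauchy–Schwarz inequality and (7) give $\sum_{j\ne i}|D_j(v)|\le|\xi|/4$. It follows that $|D_i(v)-\xi|\le|\xi|/4$.

Equip $\Xi^G$ with the norm $\|\eta\|=\sum_j|\eta_j|$. Applying the above to each component of $\eta\in\Xi^G$ and adding, we see that $\eta$ lies within $\|\eta\|/2$ of the subspace $D(W_*)$. No proper subspace has this property for all $\eta$. $\Box$

**Proof of Theorem 3.** (a) Take $R=M-1$. Let the $c^i$ be the indicator vectors of all $G=S_{Q-1}$ subsets of $\{1,\dots,Q-1\}$ with $\lceil(Q-1)/2\rceil$ elements. The condition on $m$ ensures that the channels fit.

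For a given $i$, put $\mu_q=1$ on the $i$-th subset and $\mu_q=s$ off it. Then $\sigma_i\le Q$. For $j\ne i$ we have $\sigma_j\ge s$, because the $j$-th subset is not contained in the $i$-th. So (7) holds for large $s$, and Lemma 6 gives the lower bound.

It remains to verify A$(M,K)$. We use the standard consequence of the trace and Poincaré inequalities on a square,
$$
\sum_{x\text{ node on }\partial\Omega_k}(z(x)-\overline z_k)^2\lesssim m\,\|\nabla z\|^2_{L^2(\Omega_k)},\qquad z\in U_k,\tag{8}
$$
cf. [2, 11]. It shows that $\operatorname{span}\chi_k$ is $O(m)$-stable in the background subdomains.

In $\Omega_*$, let $y_l$ be one of the two boundary nodes of channel $l$. Let $Z\subset U_*$ be defined by $\overline z_*=0$ and $z(y_l)=0$ for all $l$. For given $\mu$, let $Y$ be the $a_*^\mu$-orthogonal complement of $Z$. The form is positive definite on $Z$, so $U_*=Y\oplus Z$. Moreover $1\in Y$ and $\dim Y=M+1$. Hence $W_*(\mu)=\{w^\circ:w\in Y\}$ is an enrichment of size at most $M$.

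For $u=w+z$ with $w\in Y$ and $z\in Z$, put $v=w+z-z^\circ$. This function lies in $X(W_*(\mu))$ and has the boundary values of $u$. Since $z(y_l)=0$, the energy of $z-z^\circ$ on the first cell of channel $l$ is at most a constant times the energy of $z$ on that cell. All other cells touching $\partial\Omega_*$ are background, and (8) applies to them. Therefore
$$
a_*^\mu(v)\lesssim a_*^\mu(w)+m\,a_*^\mu(z)\le m\,a_*^\mu(u).
$$

(b) Every geometry satisfies A$(4m,1)$, by the last item of Remark 1. Take $R=\lfloor m/8\rfloor$. Let $\Theta\ge2$ be an integer to be chosen, and let
$$
\ell=\Big\lfloor\frac{\log m}{2Q\log\Theta}\Big\rfloor .
$$
Index the gates by the vectors $e$ with $e_1,\dots,e_{Q-2}\in\{0,\dots,\ell\}$ and $\sum_{q=1}^{Q-1}e_q=(Q-2)\ell$, and put $c_q^e=\Theta^{e_q}$. Then $c_q^e\le\sqrt m$ and
$$
G=(\ell+1)^{Q-2}\le(1+\log_2m)^{Q-2},
$$
so the channels fit when $m$ is large depending on $Q$.

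For the gate $e$ choose $\mu_q=m\Theta^{-e_q}\ge1$, so that $\sigma_e=(Q-1)m$. For any other gate $e'$, the number $j=\max_q(e'_q-e_q)$ is at least one, and $\sigma_{e'}\ge m\Theta^j$. The differences $e'_q-e_q$ sum to zero, so they all lie in $[-(Q-2)j,\,j]$. Thus at most $(Qj)^{Q-2}$ gates share a given $j$, and the left side of (7) is at most
$$
Q\sum_{j\ge1}(Qj)^{Q-2}\Theta^{-j}\le C_Q/\Theta .
$$
We may assume $C_Q\ge c_0$, and take $\Theta=\lceil C_Q\theta/c_0\rceil$. Lemma 6 then shows that the size of $W_*$ is at least
$$
(\ell+1)^{Q-2}\lfloor m/8\rfloor\ \ge\ c_Q\Big(\frac{\log m}{\log\theta}\Big)^{Q-2}M .\qquad\Box
$$

**Remark 2.** By (2), enlarging the enrichments at most doubles the condition number. Theorem 3 therefore also bounds from below the number of functions stored by any method that forms its enrichment from linear combinations of precomputed functions.

Part (a) shows that the factor $S_Q$ in Theorem 2 cannot be replaced, for all $M$, by a number below $S_Q/2$. Part (b) places the optimal exponent of the logarithm in Theorem 1 between $Q-2$ and $Q$. We have not determined this exponent. Nor have we determined whether the logarithm is needed when $K$ is of order $H/h$ and $\theta$ is fixed.

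## References

[1] S. S. Bhattacharjee, *Parameter-robust subspace correction with multiple semidefinite penalties*, arXiv:2608.30265, 2026.

[2] P. E. Bjørstad, M. Dryja and E. Vainikko, *Additive Schwarz methods without subdomain overlap and with new coarse spaces*, in Domain Decomposition Methods in Sciences and Engineering, Wiley, 1997, pp. 141–157.

[3] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, *On the set of divisors of a number*, Nieuw Arch. Wiskunde (2), 23 (1951), pp. 191–193.

[4] A. Cohen, W. Dahmen, M. Dolbeault and A. Somacal, *Reduced order modeling for elliptic problems with high contrast diffusion coefficients*, arXiv:2304.10971, 2023.

[5] M. Dryja and M. Sarkis, *Additive average Schwarz methods for discretization of elliptic problems with highly discontinuous coefficients*, Comput. Methods Appl. Math., 10 (2010), pp. 164–176.

[6] Y. Efendiev, J. Galvis and T. Y. Hou, *Generalized multiscale finite element methods (GMsFEM)*, J. Comput. Phys., 251 (2013), pp. 116–135.

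[7] Y. Efendiev, J. Galvis and F. Thomines, *A systematic coarse-scale model reduction technique for parameter-dependent flows in highly heterogeneous media and its applications*, Multiscale Model. Simul., 10 (2012), pp. 1317–1343.

[8] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul., 8 (2010), pp. 1461–1483.

[9] D. Kolombage, A. Målqvist and B. Verfürth, *Subspace decomposition with defect diffusion coefficient*, arXiv:2603.09924, 2026.

[10] Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci., 17 (2007), pp. 1937–1963.

[11] L. Marcinkowski and T. Rahman, *Additive average Schwarz with adaptive coarse spaces: scalable algorithms for multiscale problems*, arXiv:1709.00452, 2017.

[12] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014), pp. 741–770.

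[13] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[14] Y. Yu, M. Dryja and M. Sarkis, *From additive average Schwarz methods to non-overlapping spectral additive Schwarz methods*, arXiv:2012.13610, 2020.
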